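# Zero Information and Minimax Rates for the Index Weights in a Functional Single Index Model with Common Sources

Claude

*Autonomous unpublished manuscript*

**Abstract:** The functional single index model of Jiang, Baek, Cao and Ma combines $J$ curves through a weight vector and one coefficient function. We determine how well the weights can be estimated when the curves are Gaussian and share infinitely many sources with random Gaussian profiles. For almost all profiles the weights are identifiable, provided the response depends on the curves. Their efficient information, however, is proportional to the unshared variance, and is zero when all variation is shared. We prove finite sample minimax bounds for a Sobolev coefficient function and an unknown link, assuming that the response is correlated with the index and satisfies a fourth moment bound. The bounds match for fixed $J$ and any source variances, and for growing $J$ when these variances decay polynomially. Without unshared variance the optimal rate is slower than root-$n$, and it can be logarithmic. For fixed $J$ it equals the rate for average effects in the unrestricted functional linear model.

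**Key words and phrases:** Dimension folding, Efficient information, Factor model, Functional data analysis, Minimax lower bound, Single index model.

## 1. Introduction

In their analysis of the National Morbidity, Mortality and Air Pollution Study, Jiang et al. (2020) relate a cardiovascular death rate $Y$ to pollutant curves $X(t)=\{X_1(t),\ldots,X_J(t)\}^{\mathrm T}$. They form a pollution index $W(t)=\beta^{\mathrm T}X(t)$ and assume that the conditional density of $Y$ given $X$ is

$$
f(Y,U),\qquad U=\int_0^1 W(t)\alpha(t)\,dt, \tag{1.1}
$$

with $f$ and $\alpha$ unknown. Under regularity conditions, their Theorem 2 gives a root-$n$ efficient estimator of $\beta$. They emphasize that it avoids the covariate conditions used in dimension folding (Li et al., 2010). They also suggest that the model suits large $J$, since its dimension is the sum, rather than the product, of the numbers of curves and basis functions.

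Pollutants have common sources. Traffic, heating and power generation each emit several pollutants on their own schedule, and cities differ in the strength of each source. The single curve $W$ can then reveal the source strengths, and with them all $J$ curves. A change in $\beta$ may therefore be almost undone by a change in $\alpha$. This leads us to ask how much of the root-$n$ theory survives for such covariates, and what the additive dimension gains.

We answer both questions for sources with random Gaussian profiles. Let $\tau_m$ be the share of variance left after removing the $m$ strongest sources. Let $b$ be the combined smoothness of the profiles and of $\alpha$. Up to constants, including one that multiplies $J$ in the subscript, the squared minimax errors are

$$
\inf_{m\ge1}\Big\{m^{-2b}+\frac{J}{n\,\tau_{J+m}}\Big\}
\quad\text{and}\quad
\inf_{m\ge1}\Big\{m^{-2b}+\frac{J}{n\,\tau_{Jm}}\Big\},
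$$

truncated at one. The first is for $\beta$ in (1.1), under the conditions of Section 2.3. The second is for the average effects in the stacking model, which gives each pollutant its own coefficient function.

Existing rate results concern other targets or assumptions. Chen et al. (2011) and Balasubramanian et al. (2025) study single index models with one curve. Cai and Hall (2006) and Johannes and Schenk (2013) obtain optimal rates for linear functionals of a slope, under conditions that tie the covariance operator to the smoothness basis. Mostafaiy (2026) treats a fixed number of curves whose coefficients share a few shapes. That paper gives rates for prediction and coefficient estimation, and intervals for functionals assumed to be regular. To our knowledge, neither the failure of regularity for the weights in (1.1) nor their optimal rate in that case has been established.

Several ideas come from elsewhere. The connection between zero information and the absence of regular root-$n$ estimators is classical (Chamberlain, 1986). D'Amour (2019) describes a related mechanism in causal inference, where latent factors become functions of the observed variables. The closest mathematical work is Hinrichs et al. (2021), on recovering a point of an ellipsoid from finitely many exact Gaussian measurements. We adapt the cancellation device of their Proposition 14 to a noisy bilinear problem with infinitely many unequal sources. Our estimator uses the fact that linear regression recovers the index direction under normal covariates (Brillinger, 1982; Li and Duan, 1989), and a penalty suggested by optimal recovery (Donoho, 1994).

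For these covariates we obtain four results: (i) an exact formula for the efficient information, which can vanish in an identifiable model; (ii) a local lower bound that holds even when the link and the covariance are known; (iii) an upper bound for an estimator that knows neither; (iv) the minimax rate of the stacking model, which measures the gain from folding.

## 2. Methodology

### 2.1 Model and Identifiability

Let $J\ge2$, let $\phi_1=1,\phi_2,\ldots$ be the cosine basis of $L^2[0,1]$, and fix $r>1/2$. A *profile* is the random $\mathbb R^J$-valued function

$$
\psi(t)=\sum_{l\ge1}l^{-r}G_{\cdot l}\,\phi_l(t),
$$

where $G$ is a $J\times\infty$ array of independent standard normal variables. Draw independent profiles $\psi_1,\psi_2,\ldots$ once, with arrays $G_1,G_2,\ldots$, and hold them fixed. Each subject has the covariate

$$
X(t)=\sum_{k\ge1}\lambda_k^{1/2}\xi_k\psi_k(t)+\delta^{1/2}\psi_0(t). \tag{2.2}
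$$

The strengths $\xi_k\sim N(0,1)$ and the unshared profile $\psi_0$ are independent and are drawn anew for each subject. We assume throughout that

$$
\lambda_1\ge\lambda_2\ge\cdots\ge0,\qquad \delta\ge0,\qquad
\tau_m\equiv\delta+\sum_{k>m}\lambda_k>0\ \ (m\ge0),\qquad \tau_0=1.
$$

We observe $n$ independent copies of $(X,Y)$ from (1.1) and (2.2). All risks are conditional on $\psi_1,\psi_2,\ldots$. Thus $X$ is a centered Gaussian process, and it satisfies both the linearity and the constant variance conditions of dimension reduction.

Put $Z_{jl}=l^r\int X_j\phi_l$ and $\gamma_l=l^{-r}\int\alpha\phi_l$. The index then has the folded form $U=\beta^{\mathrm T}Z\gamma$. For $J\times\infty$ arrays, write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius product and norm, and put $\|\Theta\|_b^2=\sum_{j,l}l^{2b}\Theta_{jl}^2$. The same notation applies to sequences. Fix $q\ge0$ and set $b=q+r$, so that $\|\gamma\|_b$ is the Sobolev norm of order $q$ of $\alpha$ in the cosine basis. The covariance is described by

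$$
Q(\Theta)\equiv E\langle Z,\Theta\rangle^2=\delta\|\Theta\|^2+\sum_k\lambda_k\langle G_k,\Theta\rangle^2 . \tag{2.3}
$$

The law of the random form (2.3) is invariant under rotations of any finite set of coordinates, so it favors no direction. The complex analogues of such forms give, up to scale, all ergodic rotation invariant laws on infinite nonnegative definite matrices (Olshanski and Vershik, 1996, Theorem 2.9 and Remark 2.11). See Kallenberg (1988) for real arrays. This motivates (2.2), but no proof below uses it.

**Proposition 1.** *For almost all profiles, the covariance operator of $X$ is injective. Moreover, if $Y$ is not independent of $X$, the law of $(X,Y)$ determines $\beta$ and $\alpha\in L^2[0,1]$, each up to scale.*

Since $J$ may grow, we normalize by $\|\beta\|=1$ and use the loss

$$
\Delta(\beta,\beta')=\{1-(\beta^{\mathrm T}\beta')^2\}^{1/2}.
$$

This is at most the Euclidean distance between the two vectors rescaled to have last entry one. Our lower bounds therefore also apply under the normalization $\beta_J=1$. For a unit vector $v$, write $P_v=vv^{\mathrm T}$ and $P_v^\perp=I-P_v$.

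### 2.2 Efficient Information

Let $g(y,u)=\partial\log f(y,u)/\partial u$, and suppose that $E(g\mid U)=0$ and $E\{g^2(1+U^2)\}<\infty$. The scores for $\beta$ in direction $h$ and for $\gamma$ in direction $w$ are $g\,h^{\mathrm T}Z\gamma$ and $g\,\beta^{\mathrm T}Zw$. Both are orthogonal to the scores for the law of $X$. For a linear functional $D$ of $X$, the projection of $gD$ on the tangent space of $f$ is $gE(D\mid U)$. Hence the efficient information in direction $h$ is

$$
\mathcal I(h)=\inf_{\|w\|_r<\infty}E\big[g^2\{D_w-E(D_w\mid U)\}^2\big],\qquad D_w=h^{\mathrm T}Z\gamma-\beta^{\mathrm T}Zw. \tag{2.4}
$$

Fixing $\alpha(0)$ does not change the infimum, because smooth functions that vanish at zero are dense in $L^2[0,1]$.

**Theorem 1.** *For almost all profiles, simultaneously for all unit $\beta$, all nonzero $\alpha\in L^2[0,1]$, all $f$ as above and all $h\in\mathbb R^J$,*

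$$
\mathcal I(h)=\delta\,E(g^2)\,\|\gamma\|^2\,\|P_\beta^\perp h\|^2 .
$$

Only the unshared component supplies information. When $\delta=0$, the efficient information matrix that is inverted in Theorem 2 of Jiang et al. (2020) is zero. Their statement presupposes its invertibility, so there is no contradiction. Theorem 1 shows that invertibility does not follow from identifiability, normality of the curves, or any smoothness of $f$ and $\alpha$.

### 2.3 Estimation Procedure

Fix $L\ge2$ and let

$$
\mathcal B=\{(\beta,\gamma):\ \|\beta\|=1,\ \ \|\gamma\|\ge 1/L,\ \ \|\gamma\|_b\le L\}.
$$

The lower bound uses the first condition below, and the upper bound uses the second.

**(C1)** The Kullback–Leibler divergence satisfies $\mathrm{KL}\{f(\cdot,u),f(\cdot,u')\}\le L(u-u')^2$ for all $u,u'$.

**(C2)** For some constant $\kappa\ne0$, the variable $e=Y/\kappa-U$ satisfies $E(eU)=0$ and $E(e^4)\le L^4$.

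The normal linear link $Y\mid U\sim N(U,1)$ satisfies both. Condition (C2) holds for some $L$ whenever $E(Y^4)<\infty$ and $\mathrm{cov}(Y,U)\neq0$. It requires no smoothness of $f$.

The estimator is a sequence of ridge regressions. Each one penalizes departures from the current weight vector according to an estimate of its accuracy. Put $d_0=\lceil(2L^2)^{1/b}\rceil$ and $C_0=768L^4d_0$. Let $\Pi$ retain the first $d_0$ columns of an array, or the first $d_0$ entries of a sequence.

**Step 1:** Form disjoint blocks of observations of sizes $2,4,\ldots,2^{s^*}$, with $s^*$ as large as possible. Take any unit vector $v_0$ and set $\omega_0=1$. Carry out Steps 2 and 3 for $s=1,\ldots,s^*$.

**Step 2:** With $N=2^s$, $v=v_{s-1}$ and $\omega=\omega_{s-1}$, define

$$
p_s(\Theta)=\frac JN\big\{\|P_v\Theta\|_b^2+\omega^{-2}\|P_v^\perp\Theta\|_b^2\big\}.
$$

Let $\widehat\Theta_s$ minimize $N^{-1}\sum_i(Y_i-\langle Z_i,\Theta\rangle)^2+p_s(\Theta)$, where the sum is over block $s$.

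**Step 3:** Let $v_s$ be a leading left singular vector of $\Pi\widehat\Theta_s$. Set

$$
\Lambda_s=\frac JN\sup_{\Theta\ne0}\frac{\|\Pi\Theta\|^2}{N^{-1}\sum_i\langle Z_i,\Theta\rangle^2+p_s(\Theta)},\qquad \omega_s^2=\min(1,C_0\Lambda_s). \tag{2.5}
$$

**Step 4:** Return $\widehat\beta=v_{s^*}$.

Step 2 is an $N\times N$ linear system, and $\Lambda_s$ is the largest eigenvalue of a $Jd_0\times Jd_0$ matrix. The procedure uses $q$, $r$ and $L$. It does not use $f$, the profiles, $\delta$ or the $\lambda_k$.

### 2.4 Minimax Results

For $x\ge0$, with $m$ ranging over integers, define

$$
\rho_n(x)^2=\min\Big[1,\ \inf_{m\ge x}\Big\{(m+1)^{-2b}+\frac{J}{n\tau_m}\Big\}\Big],\qquad m_J=\Big\lfloor\frac{J-1}4\Big\rfloor . \tag{2.6}
$$

Fix $\epsilon\in(0,1)$. For each $J$, Lemma S1 constructs a set $\Omega$ of profile sequences that has probability at least $1-\epsilon$ and depends only on $J$, $b$ and $\epsilon$. On $\Omega$, the theorems below hold simultaneously for all $n\ge2$ and all $\delta,\lambda_1,\lambda_2,\ldots$. The positive constants $c$ and $C$ depend only on $b$, $L$ and $\epsilon$.

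**Theorem 2.** *Let the profiles lie in $\Omega$, and let $f$ satisfy (C1). Take any $(\beta_0,\gamma_0)\in\mathcal B$ and $\nu\in(0,1]$. For every estimator $\widetilde\beta$, which may depend on $f$ and on the law of $X$, there is $(\beta,\gamma)$ with $\|\beta\|=1$ and $\|\beta-\beta_0\|+\|\gamma-\gamma_0\|_b\le\nu$ such that*

$$
\mathrm{pr}_{\beta,\gamma}\{\Delta(\widetilde\beta,\beta)\ge c\,\nu\rho_n(m_J)\}\ge1/3 .
$$

The proof uses only (2.3), so this bound also holds for non-Gaussian covariates with the same second moments.

The rate has a simple explanation. Suppose that $\beta$ moves by $h$. Its effect on the $2m$ strongest sources can be cancelled by changing $O(m)$ coefficients of $\alpha$, and the Sobolev constraint allows this when $\|h\|\lesssim m^{-b}$. What remains has variance at most of order $\|h\|^2\tau_m$. The cancellation must be exact in the bilinear model, because the second order remainder of a linearization can exceed this quantity.

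**Theorem 3.** *Let the profiles lie in $\Omega$, let $(\beta,\gamma)\in\mathcal B$, and assume (C2). The estimator of Section 2.3 satisfies*

$$
E\,\Delta(\widehat\beta,\beta)\le C\rho_n(CJ).
$$

Let $R_n$ be the minimax value of $E\,\Delta(\widetilde\beta,\beta)$ over all $(\beta,\gamma,f)$ with $(\beta,\gamma)\in\mathcal B$ that satisfy (C2). Apply Theorem 2 with the normal linear link, $\gamma_0=(1,0,\ldots)^{\mathrm T}$ and $\nu=1/2$. Together with Theorem 3, this gives

$$
c\,\rho_n(m_J)\le R_n\le C\rho_n(CJ)\qquad\text{on }\Omega. \tag{2.7}
$$

**Corollary 1.** *Fix $J$. For almost all profiles, the following hold.*

*(i) As $n\to\infty$, $R_n\asymp\rho_n(0)$ and $n\rho_n(0)^2\to J/\delta\in(0,\infty]$. Hence $R_n=O(n^{-1/2})$ if and only if $\delta>0$.*

*(ii) Let $f$ satisfy (C1), let $0<a_n=o\{\rho_n(0)\}$, and let $\widetilde\beta_n$ be any sequence of estimators. The set of $(\beta,\gamma)$ at which $\Delta(\widetilde\beta_n,\beta)=O_p(a_n)$ is meager in the complete space $\{\|\beta\|=1\}\times\{\|\gamma\|_b<\infty\}$.*

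Part (ii) rules out pointwise statements as well as uniform ones. When $\delta=0$, every estimator fails to be root-$n$ consistent at a dense set of fixed parameters, however large $q$ is.

## 3. Relation to the Stacking Approach

Jiang et al. (2020) compare their method numerically with the stacking model

$$
Y=\int_0^1X(t)^{\mathrm T}\eta(t)\,dt+e=\langle Z,\Theta\rangle+e, \tag{3.8}
$$

where $\Theta_{jl}=l^{-r}\int\eta_j\phi_l$ has unrestricted rank. We take $e\sim N(0,1)$ independent of $X$. The counterpart of the weights is the vector of average effects $\theta=\int_0^1\eta(t)\,dt$, which is the first column of $\Theta$. If $\eta=\beta\alpha$, then $\theta=\beta\int\alpha$. Define

$$
\bar\rho_n^{\,2}=\min\Big[1,\ \inf_{d\ge1}\Big\{d^{-2b}+\frac{J}{n\tau_{Jd}}\Big\}\Big].
$$

**Theorem 4.** *Let the profiles lie in $\Omega$. In model (3.8),*

$$
c\,\bar\rho_n\le\inf_{\widetilde\theta}\ \sup_{\|\Theta\|_b\le L}E\|\widetilde\theta-\theta\|\le C\bar\rho_n .
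$$

*The upper bound is attained by one ridge regression with penalty $(J/n)\|\Theta\|_b^2$.*

Thus the two dimensions do add under folding and multiply under stacking, but they do so inside the function $\tau$. For fixed $J$, the choices $m=Jd$ and $d=\lfloor m/J\rfloor$ show that $\bar\rho_n\asymp\rho_n(0)$. In particular, under the normal linear link with $|\int\alpha|$ bounded away from zero, the normalized stacking estimate already attains the optimal rate for $\beta$ when $J$ is fixed.

## 4. Examples

**Example 1 (polynomial decay).** Let $\delta=0$ and $\lambda_k\asymp k^{-1-a}$ with $a>0$, so that $\tau_m\asymp(m+1)^{-a}$. Both sides of (2.7) are optimized at $m+1\asymp\max\{J,(n/J)^{1/(2b+a)}\}$. On $\Omega$, uniformly in $n$ and $J$,

$$
R_n^2\asymp\min\Big\{1,\ \Big(\frac Jn\Big)^{2b/(2b+a)}+\frac{J^{1+a}}n\Big\},\qquad
\bar\rho_n^{\,2}\asymp\min\Big\{1,\ \Big(\frac{J^{1+a}}n\Big)^{2b/(2b+a)}\Big\}.
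$$

For fixed $J$ the rate is $n^{-b/(2b+a)}$. For instance, $r=1$, $q=2$ and $\lambda_k\asymp k^{-4}$ give $n^{-1/3}$. Both risks tend to zero exactly when $J^{1+a}=o(n)$. Within this range, folding improves the rate if $J\to\infty$. It does not enlarge the range of $J$ over which consistent estimation is possible.

**Example 2 (geometric decay).** Let $J$ be fixed, $\delta=0$ and $\lambda_k\asymp e^{-ak}$ with $a>0$. Then $R_n\asymp(\log n)^{-b}$ for almost all profiles. The lower bound applies even with two pollutants, a known normal linear link and a known covariance.

**Example 3 (a small unshared component).** Let $J$ be fixed and $\tau_m\asymp\delta+(m+1)^{-a}$ with $\delta>0$. On $\Omega$, uniformly in $n$ and $\delta$,

$$
R_n\asymp\min\{(n\delta)^{-1/2},\ n^{-b/(2b+a)}\}.
$$

The information is now positive, but the slower rate governs until $n$ reaches the order $\delta^{-(2b+a)/a}$.

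## 5. Discussion

When curves share their sources as in (2.2), the weights in the functional single index model can be a nonparametric target. Their difficulty is set by the tail sums of the source variances. Root-$n$ theory for this model therefore needs a condition on the dependence between the curves, beyond identifiability and the usual conditions of dimension reduction.

The results have several limits. "Almost all" refers to the profile distribution in (2.2), and we make no empirical claim about the air pollution data. Other covariances, such as nondegenerate separable ones, give positive information. The upper bound uses normal covariates and excludes links under which $Y$ and $U$ are uncorrelated. If $J$ grows and $\tau_m$ decays faster than polynomially, the two sides of (2.7) may differ in order. Finally, $C_0$ is chosen for the proof and is not a practical tuning recommendation.

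## Supplementary Materials

### S1. Preliminary results

We use the following consequence of Gordon (1988, Corollary 1.2) and Gaussian concentration. Let $\zeta_1,\ldots,\zeta_K$ be independent copies of a centered Gaussian process with unit variance and continuous paths on a separable metric space $T$. Put $w(T)=E\sup_T\zeta_1$. With probability at least $1-2e^{-x^2/2}$,

$$
\sup_T\Big|\Big(\sum_{k\le K}\zeta_k^2\Big)^{1/2}-\sqrt K\Big|\le w(T)+1+x.
$$

The statement for finite $T$ extends to separable $T$ by monotone convergence. Taking $x=\sqrt K/4$ shows that if $K\ge16\{w(T)+1\}^2$, then

$$
K/4\le\sum_{k\le K}\zeta_k^2\le3K\ \text{ on }T,\quad\text{with probability at least }1-2e^{-K/32}. \tag{S.1}
$$

Write $S_K(\Theta)=\sum_{k\le K}\langle G_k,\Theta\rangle^2$. For integers $m,d\ge1$, let $\mathcal C(m,d)$ be the cone of arrays $\Theta$ with $\|\Theta\|_b<\infty$ such that, for some unit $v$,

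$$
\|P_v\Theta\|_b\le m^b\|\Theta\|,\qquad \|P_v^\perp\Theta\|_b\le d^b\|\Theta\| .
$$

**Lemma S1.** *There is an integer $A\ge\max(2,\sum_l l^{-2b})$, depending only on $b$ and $\epsilon$, such that for every $J$ the event $\Omega$ defined by (a)–(d) has probability at least $1-\epsilon$.*

*(a) For all $m,d\ge1$, $K\ge A(m+Jd)$ and $\Theta\in\mathcal C(m,d)$, we have $K\|\Theta\|^2/4\le S_K(\Theta)\le3K\|\Theta\|^2$.*

*(b) For all $K\ge1$, unit $v$ and $y\in\mathbb R^K$, there is $w$ supported on the first $A(K+J)$ coordinates with $v^{\mathrm T}G_kw=y_k$ for $k\le K$ and $\|w\|^2\le4\|y\|^2/\{A(K+J)\}$.*

*(c) For all $d\ge1$ and $y\in\mathbb R^{2Jd}$, there is $\Xi$ supported on columns $2,\ldots,Ad+1$ with $\langle G_k,\Xi\rangle=y_k$ for $k\le2Jd$ and $\|\Xi\|^2\le4\|y\|^2/(AJd)$.*

*(d) For all $K\ge1$, we have $\sum_{k\le K}\|G_k\|_{-b}^2\le AJK$.*

**Proof.** We show that each failure probability tends to zero as $A\to\infty$, uniformly in $J$.

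(a) Let $H_m$ be diagonal with entries $\min\{1,(m/l)^b\}$, $l\ge1$. Its squared Frobenius norm is at most $2bm/(2b-1)$. If $\Theta\in\mathcal C(m,d)$ and $\|\Theta\|=1$, then $\|P_v\Theta H_m^{-1}\|^2\le2$ and $\|P_v^\perp\Theta H_d^{-1}\|^2\le2$. Since $P_v\Theta$ has rank at most one,

$$
\langle G,\Theta\rangle\le\sqrt2\,\big(\|GH_m\|_{\rm op}+\|GH_d\|\big).
$$

Chevet's inequality (Gordon, 1985) gives $E\|GH_m\|_{\rm op}\le\sqrt J\,\|H_m\|_{\rm op}+\|H_m\|$. Also $E\|GH_d\|\le\sqrt J\,\|H_d\|$. The set $T$ of unit elements of the cone thus satisfies $w(T)^2\le C_b(m+Jd)$, where $C_b$ depends only on $b$. For large $A$, (S.1) bounds the failure probability by $\sum_{m,d\ge1}\sum_{K\ge A(m+d)}2e^{-K/32}$.

(b) Put $m_1=A(K+J)$. The matrices $(G_{k,jl})_{k\le K,j\le J}$, for $l\le m_1$, are independent standard Gaussian matrices. Apply (S.1) to these $m_1$ matrices and to $T=\{xv^{\mathrm T}:\|x\|=\|v\|=1\}$, for which $w(T)\le\sqrt K+\sqrt J$.

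With probability at least $1-2e^{-m_1/32}$, simultaneously for all unit $v$, the $K\times m_1$ matrix $B_v$ with entries $(v^{\mathrm T}G_k)_l$ satisfies $B_vB_v^{\mathrm T}\succeq(m_1/4)I$. Take $w=B_v^{\mathrm T}(B_vB_v^{\mathrm T})^{-1}y$, and sum the failure probabilities over $K$.

(c) The coefficient matrix of this system is a $2Jd\times AJd$ standard Gaussian matrix. Argue as in (b), with $T$ the unit sphere of $\mathbb R^{2Jd}$, and sum over $d$.

(d) By the maximal ergodic inequality, the supremum of the running averages of i.i.d. nonnegative variables with mean $\mu$ exceeds $x$ with probability at most $\mu/x$. The failure probability is therefore at most $A^{-1}\sum_l l^{-2b}$. ∎

We record four consequences. Since $S_K$ increases with $K$, part (a) gives, on $\Omega$ and for every $K$,

$$
S_K(\Theta)\le3\max\{K,A(m+Jd)\}\|\Theta\|^2,\qquad\Theta\in\mathcal C(m,d). \tag{S.2}
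$$

Note that $hu^{\mathrm T}\in\mathcal C(m,1)$ whenever $\|u\|_b\le m^b\|u\|$.

Summation by parts gives

$$
Q(\Theta)=\delta\|\Theta\|^2+\sum_{K\ge1}(\lambda_K-\lambda_{K+1})S_K(\Theta),
\qquad
\sum_{K>m}(\lambda_K-\lambda_{K+1})K=m\lambda_{m+1}+\sum_{k>m}\lambda_k .
$$

Hence (a) implies that, on $\Omega$,

$$
Q(\Theta)\ge\tfrac14\,\tau_{A(m+Jd)}\|\Theta\|^2,\qquad\Theta\in\mathcal C(m,d). \tag{S.3}
$$

Since $2m\lambda_{2m+1}\le2\sum_{m<k\le2m}\lambda_k$, we also have, for every $m\ge0$,

$$
S_{2m}(\Theta)=0,\quad \|\Theta\|^2\le x,\quad S_K(\Theta)\le Kx\ \text{ for all }K>2m
\quad\Longrightarrow\quad Q(\Theta)\le2x\tau_m. \tag{S.4}
$$

Finally, summation by parts in (d) gives, on $\Omega$,

$$
E\|Z\|_{-b}^2=\delta J\sum_l l^{-2b}+\sum_k\lambda_k\|G_k\|_{-b}^2\le AJ. \tag{S.5}
$$

**Lemma S2.** *Let $h$ range over the ball of radius $z$ about zero in a Euclidean space of dimension $p\ge1$. Suppose that the laws $\mathbb P_h$ satisfy $\mathrm{KL}(\mathbb P_h,\mathbb P_0)\le p/50$. Suppose also that the targets under $h$ and $h'$ are at distance at least $\|h-h'\|/2$ in a pseudometric. Then every estimator has error at least $z/12$ with probability at least $1/3$ under some $\mathbb P_h$.*

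**Proof.** Take a maximal $z/3$-separated subset of the ball that contains zero. By comparing volumes, it has $M+1\ge3^p$ points, so $M\ge2^p$. The corresponding targets are $z/6$-separated, and the divergences are at most $(\log M)/32$.

Theorem 2.5 of Tsybakov (2009) concerns $M+1\ge3$ targets that are $2s$-separated and whose laws have average divergence from $\mathbb P_0$ at most $a\log M$, where $a<1/8$. It states that the largest probability of an error of size at least $s$ is at least

$$
\frac{\sqrt M}{1+\sqrt M}\Big\{1-2a-\Big(\frac{2a}{\log M}\Big)^{1/2}\Big\}.
$$

For $a=1/32$ and $M\ge2$, this exceeds $1/3$. ∎

### S2. Proof of Proposition 1

Almost surely $\sum_k\lambda_k\|G_k\|_{-r}^2<\infty$, so (2.2) defines a Gaussian element of $L^2([0,1];\mathbb R^J)$. If $\delta>0$, injectivity follows from (2.3). If $\delta=0$, every $\lambda_k$ is positive. The profile law has full support, so the $\psi_k$ are almost surely dense. A function in the kernel of the covariance is orthogonal to all of them, and is therefore zero.

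Suppose that (1.1) holds with two indices $U$ and $U'$. Both are nondegenerate, because $Y$ is not independent of $X$. For a Borel set $B$, the variable $\mathrm{pr}(Y\in B\mid X)$ is almost surely both a function of $U$ and a function of $U'$. If the indices were not proportional, they would have a positive joint density on $\mathbb R^2$. Fubini's theorem would then make this variable constant for every $B$, a contradiction. Thus $U'$ is a nonzero multiple of $U$. By injectivity, $\beta'\alpha'$ is the same multiple of $\beta\alpha$. ∎

### S3. Proof of Theorem 1

By normality, $E(D_w\mid U)=aU$ for a constant $a$. The residual $D_w-aU=D_{w+a\gamma}$ is independent of $U$, and hence of $(Y,U)$ by (1.1). Its variance is at most that of $D_w$. Therefore

$$
\mathcal I(h)=E(g^2)\inf_wQ(h\gamma^{\mathrm T}-\beta w^{\mathrm T}).
$$

The component of $h$ along $\beta$ can be absorbed into $w$, so assume $h\perp\beta$. By (2.3), the infimum is at least $\delta\|h\|^2\|\gamma\|^2$.

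For the reverse inequality, let $G_k^{[m]}$ consist of the first $m$ columns of $G_k$, and put

$$
B_{kk'}^{m}=m^{-1}G_k^{[m]}G_{k'}^{[m]\mathrm T}-1(k=k')I_J .
$$

Then $E\|B_{kk'}^m\|^2\le2J^2/m$, which is summable along $m=2,4,8,\ldots$. Along this sequence, almost surely and for every $k'$,

$$
B^m_{k'k'}\to0,\qquad\sum_k\lambda_k\|B_{kk'}^m\|^2\to0 .
$$

This event does not involve $\beta$, $\gamma$, $h$ or $f$.

Put $x_k=h^{\mathrm T}G_k\gamma$. Then $\sum_k\lambda_kx_k^2\le\|h\|^2\|\gamma\|_r^2\sum_k\lambda_k\|G_k\|_{-r}^2<\infty$. Fix $K$ and let

$$
w_m=m^{-1}\sum_{k'\le K}x_{k'}G_{k'}^{[m]\mathrm T}\beta,
$$

padded with zeros. We have $\|w_m\|=O(m^{-1/2})$ and

$$
\beta^{\mathrm T}G_kw_m=x_k1(k\le K)+\sum_{k'\le K}x_{k'}\beta^{\mathrm T}B^m_{kk'}\beta .
$$

It follows that $Q(h\gamma^{\mathrm T}-\beta w_m^{\mathrm T})\to\delta\|h\|^2\|\gamma\|^2+\sum_{k>K}\lambda_kx_k^2$. Now let $K\to\infty$. ∎

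### S4. Proof of Theorem 2

Write $\rho=\rho_n(m_J)$. Let $m$ be the smallest integer with $m\ge m_J$ and $(m+1)^{-2b}\le J/(n\tau_m)$. It exists because $\tau_m\le1$. Evaluating (2.6) at $m$ and at $m-1$ gives

$$
\rho^2\le\frac{2J}{n\tau_m},\qquad\text{and}\qquad\rho^2\le2m^{-2b}\ \text{ if }m>m_J. \tag{S.6}
$$

Also $J\le4(m_J+1)$. Set $z=c_1\nu\rho$, where $c_1\in(0,1)$ will be chosen small. The constants $C$ below do not depend on $c_1$.

Since $\|\gamma_0\|_b\le L^2\|\gamma_0\|$, we have $h\gamma_0^{\mathrm T}\in\mathcal C(d_0,1)$. By (S.2),

$$
S_K(h\gamma_0^{\mathrm T})\le C\max(K,J)\|h\|^2\qquad\text{for all }h\text{ and }K. \tag{S.7}
$$

For $h\perp\beta_0$ put $\beta_h=(\beta_0+h)/(1+\|h\|^2)^{1/2}$. We next choose a subspace $V\subset\beta_0^\perp$, and a sequence $w_h$ for each $h\in V$ with $\|h\|\le z$.

*Case $m=m_J$.* Let $V=\{h\perp\beta_0:h^{\mathrm T}G_k\gamma_0=0\text{ for }k\le2m\}$ and $w_h=0$. Then $\dim V\ge(J-1)/2\ge J/4$.

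*Case $m>m_J$.* Here $J\le4m$. Let $V=\beta_0^\perp$. Obtain $w_h$ from Lemma S1(b) with $K=2m$, $v=\beta_h$ and $y_k=-h^{\mathrm T}G_k\gamma_0$. It is supported on the first $6Am$ coordinates, so $\beta_hw_h^{\mathrm T}\in\mathcal C(6Am,1)$. By (S.7) and (S.6),

$$
\|w_h\|\le C\|h\|,\qquad\|w_h\|_b\le Cm^bz\le Cc_1\nu .
$$

In both cases define $\gamma_h=(1+\|h\|^2)^{1/2}\gamma_0+w_h$. The point $h=0$ gives $(\beta_0,\gamma_0)$. For small $c_1$,

$$
\|\beta_h-\beta_0\|+\|\gamma_h-\gamma_0\|_b\le Cc_1\nu\le\nu .
$$

The difference of the coefficient arrays is exactly

$$
\Gamma_h\equiv\beta_h\gamma_h^{\mathrm T}-\beta_0\gamma_0^{\mathrm T}=h\gamma_0^{\mathrm T}+\beta_hw_h^{\mathrm T}.
$$

By construction, $S_{2m}(\Gamma_h)=0$ and $\|\Gamma_h\|^2\le Cz^2$. If $K>2m$, then $J\le4K$, so (S.2) and (S.7) give $S_K(\Gamma_h)\le CKz^2$. Hence (S.4) yields $Q(\Gamma_h)\le Cz^2\tau_m$.

Let $\mathbb P_h$ be the law of the sample under $(\beta_h,\gamma_h,f)$. The law of $X$ does not depend on $h$. By (C1) and (S.6), for small $c_1$,

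$$
\mathrm{KL}(\mathbb P_h,\mathbb P_0)\le nLQ(\Gamma_h)\le Cc_1^2J\le(\dim V)/50 .
$$

Finally, for $h,h'\perp\beta_0$ of norm at most one,

$$
\Delta(\beta_h,\beta_{h'})^2=\frac{\|h-h'\|^2+\|h\|^2\|h'\|^2-(h^{\mathrm T}h')^2}{(1+\|h\|^2)(1+\|h'\|^2)}\ge\frac{\|h-h'\|^2}4 .
$$

Lemma S2 completes the proof. ∎

### S5. Proof of Theorem 3

Rescaling $Y$ changes neither the leading singular spaces nor (2.5), so take $\kappa=1$. Put

$$
\Theta^*=\beta\gamma^{\mathrm T},\qquad \Delta_s=\Delta(v_s,\beta),\qquad x_s=\Delta_s^2/\omega_s^2 .
$$

We show first that $E x_s$ stays bounded, and then that $E\omega_s^2$ falls to the required level.

Consider stage $s$ and condition on the earlier blocks, writing $E_s$ for the conditional expectation. Let $\widehat Q(\Theta)=N^{-1}\sum_i\langle Z_i,\Theta\rangle^2$ and $M=\widehat Q+p_s$. We use the same letters for the associated bilinear forms. Since $\omega\le1$,

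$$
M(\Theta)\ge(J/N)\|\Theta\|_b^2,\qquad0<\Lambda_s\le1,\qquad\|\Pi\Theta\|^2\le(N/J)\Lambda_sM(\Theta).
$$

**Part 1: the error relative to $\omega_s$.** The ridge solution for a response vector $y\in\mathbb R^N$ is $\mathcal Ry$, where the linear map $\mathcal R$ is defined by

$$
M(\mathcal Ry,\Theta)=N^{-1}\sum_iy_i\langle Z_i,\Theta\rangle\quad\text{for all }\Theta.
$$

The Cauchy–Schwarz inequality gives $M(\mathcal Ry)\le\|y\|^2/N$. As $\Pi\mathcal R$ has rank at most $Jd_0$,

$$
\|\Pi\mathcal R\|_{\rm op}^2\le\Lambda_s/J,\qquad\|\Pi\mathcal R\|_{\rm HS}^2\le d_0\Lambda_s. \tag{S.8}
$$

Let $\mathbf U$ and $\mathbf e$ collect the $U_i$ and $e_i$ of the block. Split $\mathbf e=\mathbf e^\parallel+\mathbf e^\perp$ into its components along and orthogonal to $\mathbf U$. Then

$$
\widehat\Theta_s-\Theta^*=(\mathcal R\mathbf U-\Theta^*)+\mathcal R\mathbf e^\parallel+\mathcal R\mathbf e^\perp .
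$$

For the first term, $M(\mathcal R\mathbf U-\Theta^*,\Theta)=-p_s(\Theta^*,\Theta)$ for all $\Theta$. Hence $M(\mathcal R\mathbf U-\Theta^*)\le p_s(\Theta^*)$, and

$$
\|\Pi(\mathcal R\mathbf U-\Theta^*)\|^2/\Lambda_s\le(N/J)\,p_s(\Theta^*)\le L^2(1+x_{s-1}). \tag{S.9}
$$

For the second term, let $\sigma^2=EU^2$, which is positive by (S.3). Condition (C2) gives $E(\mathbf e^{\mathrm T}\mathbf U)^2=NE(e^2U^2)\le\sqrt3NL^2\sigma^2$. The chi-square Chernoff bound gives $\mathrm{pr}(\|\mathbf U\|^2<N\sigma^2/4)\le\exp(-N/4)$. Splitting on this event, and using $\|\mathbf e^\parallel\|\le\|\mathbf e\|$ on it, we obtain

$$
E\|\mathbf e^\parallel\|^2\le4\sqrt3L^2+NL^2\exp(-N/8)\le10L^2 .
$$

By (S.8) and $J\ge2$, it follows that $E_s(\|\Pi\mathcal R\mathbf e^\parallel\|^2/\Lambda_s)\le5L^2$.

For the third term, write $Z_i=U_iE(ZU)/\sigma^2+Z_i^\perp$. By normality and (1.1), the $Z_i^\perp$ are i.i.d. centered Gaussian arrays independent of $(\mathbf U,\mathbf e)$. Condition on $(\mathbf U,\mathbf e)$, and let $O$ be an orthogonal matrix with $O\mathbf U=\mathbf U$. Replacing each $Z_i$ by $\sum_{i'}O_{ii'}Z_{i'}$ preserves the conditional law of the covariates. It leaves $M$ and $\Lambda_s$ unchanged, and turns $\mathcal R$ into $\mathcal RO^{\mathrm T}$.

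Average over the Haar measure on the group of such matrices. The second moment matrix of $O^{\mathrm T}\mathbf e^\perp$ is at most $\|\mathbf e\|^2I/(N-1)$. Thus (S.8) gives

$$
E_s(\|\Pi\mathcal R\mathbf e^\perp\|^2/\Lambda_s)\le d_0E\|\mathbf e\|^2/(N-1)\le2d_0L^2 .
$$

With $F=\Pi(\widehat\Theta_s-\Theta^*)$, the three bounds combine to give

$$
E_s(\|F\|^2/\Lambda_s)\le24d_0L^2(1+x_{s-1}).
$$

The vector $v_s$ minimizes $\|P_v^\perp\Pi\widehat\Theta_s\|$ over unit $v$. Therefore

$$
\Delta_s\|\Pi\gamma\|=\|P_{v_s}^\perp\Pi\Theta^*\|\le\|P_\beta^\perp\Pi\widehat\Theta_s\|+\|F\|\le2\|F\| .
$$

Since $\|\Pi\gamma\|\ge1/L-Ld_0^{-b}\ge1/(2L)$, we have $\Delta_s\le4L\|F\|$. Also $x_s\le1+\Delta_s^2/(C_0\Lambda_s)$. The choice of $C_0$ now gives $E_sx_s\le1+(1+x_{s-1})/2$. As $x_0\le1$,

$$
Ex_s\le3\qquad\text{for all }s. \tag{S.10}
$$

**Part 2: the size of $\omega_s$.** Consider the process $\langle Z,\Theta\rangle$ on

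$$
T=\{\Theta:\ Q(\Theta)=1,\ \|\Theta\|_b^2\le N/(64AJ)\}.
$$

By (S.5), $w(T)\le\sqrt N/8$. For $N\ge64$, (S.1) shows that $\widehat Q\ge1/4$ on $T$, except with probability $2\exp(-N/32)\le64/N$. An array outside $T$ with $Q(\Theta)=1$ satisfies $M(\Theta)>1/(64A)$. By homogeneity, for every $N$, with probability at least $1-64/N$,

$$
Q(\Theta)\le64A\,M(\Theta)\qquad\text{for all }\Theta .
$$

Work on this event and fix $m,d\ge1$. If $\Theta\in\mathcal C(m,d)$, then (S.3) gives $\|\Theta\|^2\le256A\,M(\Theta)/\tau_{A(m+Jd)}$. Otherwise, one of the two inequalities defining the cone fails at $v=v_{s-1}$, and so

$$
\|\Theta\|^2\le(N/J)\max(m^{-2b},\omega_{s-1}^2d^{-2b})\,M(\Theta).
$$

Using $\Lambda_s\le1$ off the event, we conclude that

$$
E_s\Lambda_s\le\frac{320AJ}{N\tau_{A(m+Jd)}}+m^{-2b}+\omega_{s-1}^2d^{-2b}. \tag{S.11}
$$

Choose $d=\lceil(4C_0)^{1/(2b)}\rceil$. Then

$$
E\omega_s^2\le C\Big\{m^{-2b}+\frac{J}{2^s\tau_{A(m+Jd)}}\Big\}+\frac14E\omega_{s-1}^2 .
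$$

Iterate from $\omega_0=1$ and use $2^{s^*}\ge n/4$. With (S.10) and the Cauchy–Schwarz inequality, we obtain, for every $m\ge1$,

$$
(E\Delta_{s^*})^2\le3E\omega_{s^*}^2\le C\Big\{m^{-2b}+\frac{J}{n\tau_{A(m+Jd)}}\Big\}.
$$

Given an integer $m'\ge4AdJ$, take $m=\lfloor m'/(2A)\rfloor$. Then $A(m+Jd)\le m'$ and $m'+1\le4Am$. The right side is therefore at most $C\{(m'+1)^{-2b}+J/(n\tau_{m'})\}$. Taking the infimum over $m'$ and using $\Delta\le1$ proves the theorem. ∎

### S6. Proof of Corollary 1

Almost every profile sequence lies in $\Omega$ for some $\epsilon\in\{1/2,1/3,\ldots\}$. Fix such a sequence.

(i) Every $\tau_m$ is positive, so $\rho_n(0)\to0$. For fixed $x$, the terms of (2.6) with $m<x$ are bounded away from zero. Hence $\rho_n(x)=\rho_n(0)$ for large $n$, and (2.7) gives $R_n\asymp\rho_n(0)$. For every $m$, monotonicity gives

$$
\min\{n(m+1)^{-2b},\,J/\tau_m\}\le n\rho_n(0)^2\le J/\delta .
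$$

Let $n\to\infty$, and then $m\to\infty$.

(ii) The set in question is contained in the union over integers $p\ge1$ of

$$
\mathcal F_p=\big\{(\beta,\gamma):\ \mathrm{pr}_{\beta,\gamma}\{\Delta(\widetilde\beta_n,\beta)>pa_n\}\le1/4\ \text{ for all }n\ge p\big\}.
$$

By (C1), (S.5) and Pinsker's inequality, the law of the sample is continuous in $(\beta,\gamma)$ in total variation. Each probability in the display is thus lower semicontinuous, and $\mathcal F_p$ is closed.

Suppose that $\mathcal F_p$ has nonempty interior. It then contains a closed ball of some radius $\nu\le1$ about a point with $\gamma_0\ne0$. Enlarge $L$ so that this point lies in $\mathcal B$; this preserves (C1) and does not change $\Omega$. For large $n$ we have $c\nu\rho_n(m_J)\ge c\nu\rho_n(0)>pa_n$, and Theorem 2 contradicts the definition of $\mathcal F_p$. So each $\mathcal F_p$ is nowhere dense. ∎

### S7. Proof of Theorem 4

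For the upper bound, perform Step 2 once with $N=n$ and $\omega=1$. Let $\widehat\theta$ be the first column of the solution, and let $\Lambda$ be given by (2.5). The bounds (S.8) and (S.11), and the first inequality of (S.9), do not use the rank of the true array. Since $e$ is independent of $X$, they give

$$
E\|\widehat\theta-\theta\|^2\le(L^2+d_0)E\Lambda,\qquad
E\Lambda\le\min\Big\{1,\ \frac{320AJ}{n\tau_{2AJd}}+2d^{-2b}\Big\}\quad(d\ge1),
$$

where we took $m=d$ in (S.11). For an integer $d'\ge2A$, choose $d=\lfloor d'/(2A)\rfloor$. For $d'<2A$, use $\Lambda\le1$. In both cases $E\Lambda\le C\{(d')^{-2b}+J/(n\tau_{Jd'})\}$. Hence $E\Lambda\le C\bar\rho_n^{\,2}$.

For the lower bound, let $d\ge1$ be the smallest integer with $d^{-2b}\le J/(n\tau_{Jd})$. As in (S.6),

$$
\bar\rho_n^{\,2}\le2J/(n\tau_{Jd}),\qquad\bar\rho_n^{\,2}\le2^{2b+1}d^{-2b}.
$$

Let $u_1=(1,0,\ldots)^{\mathrm T}$ and $z=c_1\bar\rho_n$. For $h\in\mathbb R^J$ with $\|h\|\le z$, obtain $\Xi_h$ from Lemma S1(c) with $y_k=-h^{\mathrm T}G_ku_1$. Put $\Theta_h=hu_1^{\mathrm T}+\Xi_h$. Its first column is $h$, and $S_{2Jd}(\Theta_h)=0$.

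By (S.2), $\|y\|^2\le6AJd\|h\|^2$, so $\|\Theta_h\|\le5\|h\|$. The array $\Theta_h$ is supported on the first $Ad+1$ columns. It therefore lies in $\mathcal C(Ad+1,Ad+1)$, and $\|\Theta_h\|_b\le Cd^bz\le L$ for small $c_1$.

Another use of (S.2) gives $S_K(\Theta_h)\le CKz^2$ for $K>2Jd$. By (S.4), for small $c_1$,

$$
\mathrm{KL}(\mathbb P_h,\mathbb P_0)=nQ(\Theta_h)/2\le Cnz^2\tau_{Jd}\le Cc_1^2J\le J/50 .
$$

Lemma S2 with $p=J$ gives the result. ∎

## References

Balasubramanian, K., H.-G. Müller, and B. K. Sriperumbudur (2025). Functional linear and single-index models: A unified approach via Gaussian Stein identity. *Bernoulli 31*. arXiv:2206.03975.

Brillinger, D. R. (1982). A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann*, 97–114. Belmont: Wadsworth.

Cai, T. T. and P. Hall (2006). Prediction in functional linear regression. *Annals of Statistics 34*, 2159–2179.

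Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. *Journal of Econometrics 32*, 189–218.

Chen, D., P. Hall, and H.-G. Müller (2011). Single and multiple index functional regression models with nonparametric link. *Annals of Statistics 39*, 1720–1747.

D'Amour, A. (2019). On multi-cause causal inference with unobserved confounding: Counterexamples, impossibility, and alternatives. arXiv:1902.10286.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics 22*, 238–270.

Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel Journal of Mathematics 50*, 265–289.

Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1317, 84–106. Berlin: Springer.

Hinrichs, A., D. Krieg, E. Novak, J. Prochno, and M. Ullrich (2021). Random sections of ellipsoids and the power of random information. *Transactions of the American Mathematical Society 374*, 8691–8713. arXiv:1901.06639.

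Jiang, F., S. Baek, J. Cao, and Y. Ma (2020). A functional single-index model. *Statistica Sinica 30*, 303–324.

Johannes, J. and R. Schenk (2013). On rate optimal local estimation in functional linear regression. *Electronic Journal of Statistics 7*, 191–216.

Kallenberg, O. (1988). Some new representations in bivariate exchangeability. *Probability Theory and Related Fields 77*, 415–455.

Li, B., M. K. Kim, and N. Altman (2010). On dimension folding of matrix- or array-valued statistical objects. *Annals of Statistics 38*, 1094–1121.

Li, K.-C. and N. Duan (1989). Regression analysis under link violation. *Annals of Statistics 17*, 1009–1052.

Mostafaiy, B. (2026). Spectral regularization in multiple functional linear regression. arXiv:2612.20763.

Olshanski, G. and A. Vershik (1996). Ergodic unitarily invariant measures on the space of infinite Hermitian matrices. *American Mathematical Society Translations, Series 2, 175*, 137–175.

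Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. New York: Springer.
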